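\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.15in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}_{\mu}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Apos}{\mathcal{A}_{\rm pos}}
\newcommand{\Asos}{\mathcal{A}_{\rm sos}}
\newcommand{\dd}{\,{\tt d}}
\newcommand{\st}{\mbox{s.t.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Polynomial Lower Approximation for Two-Stage Stochastic Programs:
Termination Thresholds for the Measure Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
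\maketitle

\begin{abstract}
Zhong, Cui and Nie bound a two-stage stochastic program from below by a
polynomial that is best on average for a reference measure. In each loop of
their algorithm, the measure keeps a fraction $\alpha$ of its mass, and the
rest moves to the latest candidate solution. We study how small a gap this
iteration can guarantee when the problem is compact and the subproblems are
solved exactly. Let $\Delta$ be the best uniform error at the chosen degrees,
and let $D$ be the dimension of the space of first-stage polynomials. From a
nondegenerate initial measure on the first-stage set, the algorithm terminates
whenever its tolerance exceeds $(1+\alpha^{-1}+\cdots+\alpha^{1-D})\Delta$.
This factor cannot be lowered. We prove this for the sum-of-squares version in
every dimension and at all positive degrees, and for the version with exact
nonnegativity at first-stage degree one.

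We then give one fixed program with continuous recourse on which raising the
degree is no remedy, in either version. Let the first-stage degree $k$ be
large, and let the degree in the random vector be at least $k^C$, where $C$ is
an absolute constant. Start from the uniform measure on half of the feasible
set. If $\alpha^k\ge k^{-1/4}$, the algorithm reaches a gap of $O(k^{-1/4})$.
If $\alpha^k\le k^{-C}$, all of its lower bounds are at most $-k$, although
the optimal value is at least $-1$. For fixed $\alpha$ and any initial measure
on the feasible set, no loop after the first $O(\log k)$ raises the best lower
bound to a value above $-k$.
\end{abstract}

\noindent{\bf Keywords:} two-stage stochastic programs, polynomial
optimization, finite termination, Nikolskii constant, Christoffel--Darboux
kernel

\noindent{\bf MSC Classification:} 90C23, 90C15, 65K05, 41A29

\section{Introduction}

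A two-stage stochastic program (SP) selects a decision $x$ before a random
vector $\xi$ is observed, and pays for the best correction $y$ afterwards. We
write it as
\begin{equation}\label{eq:sp}
f^*\coloneqq\min_{x\in X}\ f(x),\qquad
f(x)\coloneqq f_1(x)+\E[f_2(x,\xi)].
\end{equation}
Here $X=\{x\in\re^{n_1}:g_1(x)\ge0\}$, the distribution $\mu$ is carried by
$S=\{\xi:g_0(\xi)\ge0\}$, and the {\it recourse function} is
\begin{equation}\label{eq:rec}
f_2(x,\xi)\coloneqq\min_y\ \{F(x,y,\xi):\ g_2(x,y,\xi)\ge0\}.
\end{equation}
Put $g=(g_0,g_1,g_2)$ and $K=\{(x,y,\xi):g\ge0\}$. The following assumption is
in force throughout.

\begin{ass}
The functions $f_1$, $F$ and the entries of $g$ are polynomials. The set $K$
is nonempty and compact, and \eqref{eq:rec} is feasible for every
$(x,\xi)\in X\times S$.
\end{ass}

When $f_2$ is nonconvex, global lower bounds can be obtained from polynomial
minorants. Lasserre \cite{Las10} showed that semidefinite programs produce
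minorants of a parametric optimal value that converge in $\mathcal L^1$. Zhu,
Oster and Khoo \cite{ZOK} gave a rate for trigonometric data. Zhong, Cui and
Nie \cite{ZCN} developed this approach for \eqref{eq:sp}. Let
$\re[x,\xi]_{k_1,k_2}$ consist of the polynomials of degree at most $k_1$ in
$x$ and at most $k_2$ in $\xi$. Their minorants come from one of the convex
sets
\begin{align*}
\Apos&\coloneqq\{p\in\re[x,\xi]_{k_1,k_2}:\ F-p\ge0\mbox{ on }K\},\\
\Asos&\coloneqq\{p\in\re[x,\xi]_{k_1,k_2}:\ F-p\in\mathit{QM}[g]_{2d}\},
\qquad d=\big\lceil\tfrac12\max\{k_1+k_2,\deg F\}\big\rceil .
\end{align*}
The set $\Asos\subseteq\Apos$ is the sum-of-squares (SOS) version used in
their computations. We write $\A$ for either set. Each $p\in\A$ gives a
surrogate objective $f_p(x)\coloneqq f_1(x)+\E[p(x,\xi)]$, and $f_p\le f$ on
$X$.

A minorant that is good on average may have a very low minimum. Algorithm~3.1
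of \cite{ZCN} responds by moving the averaging measure towards the minimizer.
We state it for initial measures of the form $\rho_0\times\mu$. The update
preserves this form.

\begin{algorithm}[\cite{ZCN}]\label{alg}
Fix $\alpha\in(0,1)$, a tolerance $\epsilon\ge0$ and a probability measure
$\rho_0$ on $X$. Loop $t=0,1,\ldots$ has three steps.
\begin{description}
\item[Step 1.] Let $p_t$ maximize $\int p\dd(\rho_t\times\mu)$ over $p\in\A$,
subject to the cuts $f_p(x^{(i)})\ge v_i$ for $i<t$.
\item[Step 2.] Let $x^{(t)}$ minimize $f_{p_t}$ on $X$, and put
$v_t=f_{p_t}(x^{(t)})$.
\item[Step 3.] Stop if
$\min_{i\le t}f(x^{(i)})-\max_{i\le t}v_i\le\epsilon$. Otherwise put
$\rho_{t+1}=\alpha\rho_t+(1-\alpha)\delta_{x^{(t)}}$.
\end{description}
\end{algorithm}

We consider runs in which the subproblems have solutions and are solved
exactly. Proposition~3.2 of \cite{ZCN} shows that the output is
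$\epsilon$-optimal if the algorithm stops. That paper recommends a small
$\alpha$ and uses $\alpha=0.1$ in its experiments. We know of no earlier result
on when the algorithm stops. Zhang and Jiang \cite{ZJ} prove convergence of a
different adaptive method, whose piecewise models grow from loop to loop. Slot
and Wiedmer \cite{SW} prove nonconvergence of a measure-based hierarchy of
upper bounds. Neither work covers Algorithm~\ref{alg}.

Our aim is to find how far the conditional guarantee of \cite{ZCN} can be
strengthened. Let $D$ be the dimension of the space of polynomials of degree at
most $k_1$, restricted to $X$. Define
\[
\Delta\coloneqq\inf_{p\in\A}\ \sup_{x\in X}\big(f(x)-f_p(x)\big),\qquad
\Lambda(\alpha,D)\coloneqq1+\alpha^{-1}+\cdots+\alpha^{1-D}.
\]
Call $\rho_0$ {\it nondegenerate} if every nonzero nonnegative member of that
space has a positive integral. The results are as follows.
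\begin{itemize}
\item[(a)] If $\rho_0$ is nondegenerate and
$\epsilon>\Lambda(\alpha,D)\Delta$, the algorithm terminates within an explicit
number of loops (Theorem~\ref{thm:upper}).
\item[(b)] No smaller factor works, for any $\alpha$
(Theorem~\ref{thm:sharp}). This holds for $\Asos$ for all $n_1,k_1,k_2\ge1$,
and for $\Apos$ when $k_1=1$. In the same cases, no rule for choosing the
measures can guarantee a factor below
$D=\lim_{\alpha\to1}\Lambda(\alpha,D)$.
\item[(c)] Small values of $\alpha$ also fail on one fixed program, for both
$\Apos$ and $\Asos$, at all large $k_1$ with $k_2\ge k_1^C$
(Theorem~\ref{thm:fixed}). Its recourse is continuous and its quadratic module
is archimedean, so the $\mathcal L^1$ convergence theorem of \cite{ZCN}
applies. From a fixed nonuniform $\rho_0$, the algorithm passes from
convergence to divergence when $1-\alpha$ is of order $(\log k_1)/k_1$. For
fixed $\alpha$ and every $\rho_0$, only the first $O(\log k_1)$ loops can raise
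the best lower bound to a value above $-k_1$.
\end{itemize}

The proof of (a) follows the volumetric analysis of the Wynn--Fedorov iteration
for optimal designs \cite{Wynn,Kha}; see \cite{ZF} for general logarithmically
homogeneous barriers. Our potential is the Koszul--Vinberg characteristic
function, whose role as a barrier is explained in \cite{Gul}. The main step for
(c) is a converse estimate on the fixed program. If some nonnegative polynomial
has a very small mean compared with its maximum, then {\it every} optimal
minorant is poor.

After fixing notation, we prove the termination theorem in
Section~\ref{sec:upper} and its sharpness in Section~\ref{sec:sharp}.
Section~\ref{sec:fixed} treats the fixed program, and Section~\ref{sec:con}
lists what remains open.

\section*{Notation and Preliminaries}

The truncated quadratic module $\mathit{QM}[g]_{2d}$ consists of the sums of an
SOS polynomial and SOS multiples of the entries of $g$, with every term of
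degree at most $2d$. Let $V$ be the $D$-dimensional space introduced above, and
let $\mathcal C\subseteq V$ be the cone of functions that are nonnegative on
$X$. This cone is closed, contains no line and has nonempty interior. The
{\it Nikolskii constant} of a probability measure $\rho$ on $X$ is
\[
N(\rho)\coloneqq\sup_{0\ne r\in\mathcal C}\ \frac{\max_Xr}{\int r\dd\rho}
\ \in[1,\infty].
\]
It is finite exactly when $\rho$ is nondegenerate.

We identify $\re^2$ with $\cpx$. The unit circle is $\T$, and $m$ is its uniform
probability measure. The norm $\|\cdot\|$ is the maximum modulus on $\T$ or on
a power of $\T$. The space $\cpx[z]_k$ consists of the complex polynomials of
degree at most $k$. Section~\ref{sec:fixed} uses four classical facts. The
first three are in \cite[Chapters I and XI]{Sze}.
\begin{itemize}
\item[(F1)] (Fej\'er--Riesz) A nonnegative trigonometric polynomial $r$ of
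degree at most $k$ equals $|h|^2$ for some $h\in\cpx[z]_k$. Hence
$\|r\|\le(k+1)\int r\dd m$.
\item[(F2)] (Bernstein) If $h\in\cpx[z]_k$, then $|h'|\le k\|h\|$ on the closed
unit disc.
\item[(F3)] (Christoffel--Darboux) Let $\sigma$ be a finite measure on $\T$ with
infinite support, and let $\kappa(z,\zeta)$ be the reproducing kernel of
$\cpx[z]_k$ in $\mathcal L^2(\sigma)$. Let $P$ be the orthonormal polynomial of
degree $k+1$, and let $P^*(z)=z^{k+1}\overline{P(1/\bar z)}$. For $\zeta\in\T$,
\[
(z-\zeta)\,\zeta^k\,\kappa(z,\zeta)=P(z)P^*(\zeta)-P^*(z)P(\zeta).
\]
\item[(F4)] (Ganelius \cite{Gan}) Let $j\in\{0,1\}$, and let $\psi$ be a real,
absolutely continuous, $2\pi$-periodic function whose $j$th derivative has
total variation $U$ over a period. For each $k\ge1$, some trigonometric
polynomial $r\ge\psi$ of degree at most $k$ satisfies
$\int(r-\psi)\dd m=O(Uk^{-j-1})$, with an absolute implied constant.
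\end{itemize}

\section{Termination of the Algorithm}\label{sec:upper}

This section shows that a loop which does not stop must decrease a potential.
Fix a Lebesgue measure ${\tt d}r$ on $V$. For a linear functional $a$ that is
positive on $\mathcal C\setminus\{0\}$, put
\[
Z(a)\coloneqq\int_{\mathcal C}e^{-a(r)}\dd r\ \in(0,\infty).
\]
Then $Z(ca)=c^{-D}Z(a)$ for $c>0$. Measures on $X$ act on $V$ by integration.

\begin{lemma}\label{lem:Z}
Let $a$ be as above, and let $b$ be a linear functional that is nonnegative on
$\mathcal C$. For every nonzero $r_0\in\mathcal C$,
\[
Z(a+b)\le\frac{a(r_0)}{a(r_0)+b(r_0)}\,Z(a).
\]
\end{lemma}
\begin{proof}
A line parallel to $r_0$ either misses $\mathcal C$ or meets it in a half-line
$\{u+\lambda r_0:\lambda\ge0\}$ with $u\in\mathcal C$. On this half-line, the
integrals of $e^{-a-b}$ and $e^{-a}$ with respect to $\lambda$ are
\[
\frac{e^{-a(u)-b(u)}}{a(r_0)+b(r_0)}\qquad\mbox{and}\qquad
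\frac{e^{-a(u)}}{a(r_0)} .
\]
Since $b(u)\ge0$, the claim follows from Fubini's theorem.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose $N(\rho_0)<\infty$. Let $q\in\A$ and $\bar\Delta>0$ satisfy
$f-f_q\le\bar\Delta$ on $X$. If $\epsilon>\Lambda(\alpha,D)\bar\Delta$, then
\[
\Gamma\coloneqq\alpha^D+\alpha^{D-1}(1-\alpha)\,\epsilon/\bar\Delta\ >\ 1,
\]
and Algorithm~\ref{alg} stops at a loop $t\le D\log N(\rho_0)/\log\Gamma$. In
particular, it terminates whenever $\epsilon>\Lambda(\alpha,D)\Delta$.
\end{theorem}
\begin{proof}
The identity $\alpha^{D-1}(1-\alpha)\Lambda(\alpha,D)=1-\alpha^D$ gives
$\Gamma>1$. Suppose that none of the loops $0,\ldots,T-1$ stops. For $t<T$ we
then have $f(x^{(t)})-v_t>\epsilon>\bar\Delta$, and so $f_q(x^{(t)})>v_t$. Thus
$q$ satisfies all the cuts, and
$\int f_{p_t}\dd\rho_t\ge\int f_q\dd\rho_t$. The function
$r_t\coloneqq\bar\Delta+f_q-f_{p_t}$ lies in $V$, and
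$r_t\ge f-f_{p_t}\ge0$ on $X$. Therefore
\begin{equation}\label{eq:rt}
r_t\in\mathcal C,\qquad\int r_t\dd\rho_t\le\bar\Delta,\qquad
r_t(x^{(t)})>\epsilon .
\end{equation}
The measure $\rho_t\ge\alpha^t\rho_0$ is nondegenerate. Apply
Lemma~\ref{lem:Z} to $a=\alpha\rho_t$, $b=(1-\alpha)\delta_{x^{(t)}}$ and the
direction $r_t$. This gives
\[
Z(\rho_{t+1})\le
\frac{\alpha^{-D}Z(\rho_t)}{1+(1-\alpha)\epsilon/(\alpha\bar\Delta)}
=\frac{Z(\rho_t)}{\Gamma}.
\]
On the other hand, $\int r\dd\rho_T\le\max_Xr\le N(\rho_0)\int r\dd\rho_0$ for
all $r\in\mathcal C$. Hence $Z(\rho_T)\ge N(\rho_0)^{-D}Z(\rho_0)$, and it
follows that $\Gamma^T\le N(\rho_0)^D$.
\end{proof}

\begin{corollary}\label{cor:tuned}
Let $\rho_0$ and $\bar\Delta$ be as in Theorem~\ref{thm:upper}, and let
$D\ge2$. If $\alpha=1-1/D$ and $\epsilon\ge8D\bar\Delta$, the algorithm stops
at a loop $t\le D\log N(\rho_0)$.
\end{corollary}
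\begin{proof}
Here $\alpha^{D-1}\ge1/e$, so $\Gamma\ge8/e>e$.
\end{proof}

By \eqref{eq:rt}, the first loop already stops if
$\epsilon\ge N(\rho_0)\bar\Delta$. The effect of the update is thus to replace
the factor $N(\rho_0)$ by $\Lambda(\alpha,D)$. The latter is of order $D$ for
$\alpha=1-1/D$, but is at least $10^{D-1}$ for $\alpha=0.1$.

\section{Sharpness of the Threshold}\label{sec:sharp}

We now build programs on which the algorithm cycles. A single scenario is
enough. Let $n_1,k_1,k_2\ge1$ and $D=\binom{n_1+k_1}{k_1}$. Choose points
$a_1,\ldots,a_D\in\re^{n_1}$ that are unisolvent for degree $k_1$, and let
$\ell_1,\ldots,\ell_D$ be their Lagrange basis. Each $\ell_j$ has degree exactly
$k_1$. Otherwise its product with a nonzero affine function vanishing at $a_j$
would contradict unisolvence. Put
\[
X=\{x:\ell_1(x)\ge0,\ldots,\ell_D(x)\ge0\},\qquad
S=\{\xi\in\re:\xi-1\ge0,\ 1-\xi\ge0\},\qquad f_1=0 .
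\]
We have $\sum_j\ell_j(x)=1$ and $\sum_j\ell_j(x)a_j=x$. So $X$ is compact, and
$\ell_j\le1$ on $X$ with equality only at $a_j$. For $k_1=1$ the set $X$ is a
simplex. For $k_1\ge2$ it equals $\{a_1,\ldots,a_D\}$, because
$\sum_j\ell_j(x)|a_j-x|^2=0$. Given $L_1,\ldots,L_D>0$, consider the second
stage
\begin{equation}\label{eq:cyc}
\left\{\begin{array}{rl}
f_2(x,\xi)=\min\limits_{y\in\re}&y\\
\st&1-y^2\ge0,\qquad y+L_j\,\xi^{k_2}\ell_j(x)\ge0\quad(1\le j\le D).
\end{array}\right.
\end{equation}
Then $f=-\min\{1,L_1\ell_1,\ldots,L_D\ell_D\}$, and $f(a_j)=0$ for all $j$. The
polynomials $p^{(j)}\coloneqq-L_j\xi^{k_2}\ell_j$ belong to $\Asos$. So does
the constant $-1$, since $2(y+1)=(y+1)^2+(1-y^2)$. In particular,
$\Delta\le1$.

For a probability measure $\rho$ on $X$, the vector
$w(\rho)\coloneqq(\int\ell_j\dd\rho)_{j\le D}$ lies in the standard simplex.
Put $\theta(w)\coloneqq\min\{1,L_1w_1,\ldots,L_Dw_D\}$.

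\begin{lemma}\label{lem:best}
Let $\A=\Asos$, or let $k_1=1$ and $\A=\Apos$. Let $w=w(\rho)$, and suppose
$\theta(w)=L_jw_j$. Then $p^{(j)}$ maximizes $\int p(x,1)\dd\rho$ over $\A$.
Suppose also that $w>0$ and that no other term attains the minimum in
$\theta(w)$. Then every maximizer satisfies $p(x,1)=-L_j\ell_j(x)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:theta}
\sum_iu_i\,p(a_i,1)\le-\theta(u)
\end{equation}
for all $p\in\A$ and all $u$ in the standard simplex. For $k_1=1$, evaluate
$F-p$ at the point $(\sum_iu_ia_i,-\theta(u),1)\in K$. For $\Asos$, apply the
functional $H\mapsto\sum_iu_iH(a_i,-\theta(u),1)$ to a representation of $F-p$.
The last $D$ constraints in \eqref{eq:cyc} have degree $k_1+k_2\ge2d-1$, so
their SOS multipliers are constants. The functional sends these constraints to
the numbers $L_iu_i-\theta(u)\ge0$. All other terms are nonnegative at each
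evaluation point. This proves \eqref{eq:theta}.

Since $\int p(x,1)\dd\rho=\sum_iw_ip(a_i,1)$, the polynomial $p^{(j)}$ is a
maximizer. Now let $p$ be any maximizer, under the additional hypotheses. The
linear function $u\mapsto L_ju_j+\sum_iu_ip(a_i,1)$ is nonpositive near $w$ in
the simplex, and it vanishes at the relative interior point $w$. Hence it is
identically zero.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\A=\Asos$, or let $k_1=1$ and $\A=\Apos$. Let $\alpha\in(0,1)$. Each of
the following holds for a suitable program \eqref{eq:cyc}, for which
$\Delta\le1$.
\begin{itemize}
\item[(a)] Given $\epsilon<\Lambda(\alpha,D)$, there is a nondegenerate
$\rho_0$ from which no run of Algorithm~\ref{alg} terminates.
\item[(b)] Given $\epsilon<D$, no run from the uniform measure on $X$
terminates.
\item[(c)] Given $\epsilon<D$ and any rule for choosing the probability
measures $\rho_t$ on $X$, some run does not terminate.
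\end{itemize}
\end{theorem}
\begin{proof}
Call a loop {\it bad} if $p_t(x,1)=-L_j\ell_j(x)$ for some $j$. A bad loop has
$x^{(t)}=a_j$, $v_t=-L_j$ and $f(x^{(t)})=0$. Its cut is satisfied by all of
$p^{(1)},\ldots,p^{(D)}$. So Lemma~\ref{lem:best} describes Step~1 as long as
all earlier loops are bad. If every loop is bad, the gap in Step~3 is always at
least $\min_jL_j$.

(a) Write $\Lambda=\Lambda(\alpha,D)$, and take all $L_j$ equal to some
$L\in(\epsilon,\Lambda)$. Let $\rho_0=\sum_jw_j\delta_{a_j}$, where
\[
w=\Lambda^{-1}\big(1,\alpha^{-1},\ldots,\alpha^{1-D}\big).
\]
This measure is nondegenerate by unisolvence. The unique smallest entry of $w$
is $w_1$, and $Lw_1<1$. So loop $0$ is bad, with $x^{(0)}=a_1$. Since
$\alpha+(1-\alpha)\Lambda=\alpha^{1-D}$,
\[
w(\rho_1)=\Lambda^{-1}\big(\alpha^{1-D},1,\alpha^{-1},\ldots,\alpha^{2-D}\big).
\]
This is a cyclic shift of $w$. By induction, every loop is bad.

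(b) Choose $L_j\in(\epsilon,D)$ so that no ratio $L_i/L_j$ with $i\ne j$ lies in
the countable field $\mathbb Q(\alpha)$. The entries of $w(\rho_0)$ equal
$1/D$. After any number of bad loops, the entries of $w=w(\rho_t)$ are positive
and lie in $\mathbb Q(\alpha)$. The numbers $L_jw_j$ are therefore distinct.
The smallest is less than $1$, because some $w_j\le1/D$. So the next loop is
bad too.

(c) Take all $L_j=D$. For every $w$ there is an index $j$ with
$\theta(w)=Dw_j$. Hence Step~1 can always return one of the $p^{(j)}$.
\end{proof}

\begin{example}
Let $X=[0,1]$, $k_1=1$, $L_1=L_2=10$ and $\alpha=0.1$. Then $\Lambda=11$ and
$f(x)=-\min\{1,10x,10(1-x)\}$. This is a linear program, and the constant
minorant $-1$ gives its exact optimal value. If $\rho_0$ has mean $10/11$, the
mean of $\rho_t$ alternates between $10/11$ and $1/11$. The algorithm reports
the bounds $-10\le f^*\le0$ forever.
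\end{example}

\section{A Fixed Program at Growing Degrees}\label{sec:fixed}

The programs of Section~\ref{sec:sharp} depend on the degrees. For $k_1\ge2$
they also rely on the truncation of the quadratic module. The program of this
section has neither feature. We write $k=k_1\ge2$, and $\A$ may be either
$\Apos$ or $\Asos$.

Let $X=\T$, $f_1=0$, $\xi=(\zeta,\beta)\in S=\T\times\T$ and $\mu=m\times m$.
Each circle is described by the two inequalities $\pm(1-|\cdot|^2)\ge0$. With
$\beta=(\beta_1,\beta_2)$ and $y=(y_1,y_2)$, the second stage is
\begin{equation}\label{eq:fixed}
\left\{\begin{array}{rl}
f_2(x,\xi)=\min\limits_{y\in\T}&-\beta_1^2y_1^2\\
\st&\gamma(x,y,\xi)\coloneqq
y_1^2\big(\beta_1^8y_2^4-|x-\zeta|^2\big)\ge0 .
\end{array}\right.
\end{equation}
The quadratic module is archimedean. Put $s=\beta_1^2$, which has density
$1/(\pi\sqrt{s(1-s)})$ on $(0,1)$. A point $y\in\T$ is feasible if and only if
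$y_1=0$ or $|x-\zeta|\le s^2(1-y_1^2)$. Hence $f_2=-\psi$, where
\[
\psi(x,\xi)=\max\{0,\ s-|x-\zeta|/s\}
\]
and $\psi=0$ for $s=0$. Each scenario thus has one dip, of depth $s$ and radius
$s^2$, and $f^*\ge-1$. Where $\psi>0$ we have $1\le\partial\psi/\partial s\le2$.
Also $\min\{s,b/s\}\le\sqrt b$ for $b\ge0$. These two facts give
\begin{equation}\label{eq:holder}
|\psi(x,\xi)-\psi(x,\xi')|\le2|s-s'|+|\zeta-\zeta'|^{1/2}.
\end{equation}
Since $\psi$ is symmetric in $x$ and $\zeta$, the recourse function is
continuous. The space $V$ consists of the real trigonometric polynomials of
degree at most $k$, and $D=2k+1$.

\subsection{From single scenarios to an SOS certificate}

The first lemma lets us choose a polynomial for each scenario separately. Its
proof removes a constraint with a univariate multiplier, as in \cite{BM}, and
then uses the kernel method on the torus, as in \cite{BR}.

\begin{lemma}\label{lem:lift}
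There is an absolute constant $C_1$ with the following property. Let $B\ge1$
and $0<\eta\le1/2$. Let $r_\xi\in V$ depend measurably on $\xi\in S$, with
$\psi(\cdot,\xi)\le r_\xi\le B$. If $k_2\ge(kB/\eta)^{C_1}$, then some
$q\in\Asos$ satisfies $f_q=-\E[r_\xi]-4\eta$ on $\T$.
\end{lemma}
\begin{proof}
Let $u(x,\xi)$ be $4\eta$ plus the Fej\'er mean of order $J$, in $\zeta$ and
$\beta$, of the function $\xi\mapsto r_\xi(x)$. By \eqref{eq:holder}, the same
mean of $\psi$ differs from $\psi$ by $O(J^{-1/2})$. The Fej\'er kernel is
nonnegative and has mean one. So, for some $J=O(\eta^{-2})$,
\[
\psi+3\eta\le u\le B+2,\qquad \E[u]=\E[r_\xi]+4\eta .
\]
We represent $u$ by a polynomial in $\re[x,\xi]_{k,2J}$ and put $q=-u$. It
remains to certify $F+u$.

On $\T^4$ we have $F+u\ge-1$ and $|\gamma|\le4$. Write $a=y_1^2$, and suppose
that $sa-\psi\ge\eta$ at some point. Then $s,a\ge\eta$. From
$\psi\ge s-|x-\zeta|/s$ we get $|x-\zeta|-s^2(1-a)\ge\eta s\ge\eta^2$, and hence
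$\gamma\le-\eta^5$. Consequently $F+u\ge2\eta$ wherever $\gamma>-\eta^5$.

Consider the function that equals $2\eta^{-3}$ on $[-4,-\eta^5]$, equals $0$ on
$[0,4]$, and is affine in between. By Jackson's theorem, it is within $\eta/2$
of a polynomial $\chi$ of degree $O(\eta^{-9})$. The term
$-\chi(\gamma)^2\gamma$ is at least $2$ where $\gamma\le-\eta^5$, and it is at
least $-\eta$ everywhere on $\T^4$. Therefore
\[
H\coloneqq F+u-\chi(\gamma)^2\gamma\ \ge\ \eta\quad\mbox{on }\T^4 .
\]
Moreover $\|H\|=O(B+\eta^{-6})$, and $H$ has degree at most
$n=O(k+\eta^{-9})$ in each of the four angles.

For an integer $R\ge8n$, divide the Fourier coefficient of $H$ with index $j$
by $\prod_{i=1}^4(1-|j_i|/(R+1))$. The resulting function $\tilde H$ satisfies
\[
\|\tilde H-H\|\le(2n+1)^4\,\|H\|\cdot8n/R .
\]
Thus $\tilde H\ge0$ for some $R$ bounded by a fixed power of $kB/\eta$. Now $H$
is the convolution of $\tilde H$ with the Fej\'er kernel of order $R$ on
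$\T^4$. Each translate of this kernel is a sum of two squares of degree $O(R)$.
Averaging their Gram matrices shows that $H$ agrees on $\T^4$ with an SOS
polynomial of degree $O(R)$.

Finally, every polynomial of degree at most $2d$ that vanishes on $\T^4$ lies in
$\mathit{QM}[g]_{2d}$. Indeed, division by the four circle equations leaves
remainder zero and quotients of degree at most $2d-2$. Each quotient is a
difference of two SOS polynomials of degree at most $2d-2$. Hence
$F+u\in\mathit{QM}[g]_{2d}$ once $k_2$ exceeds a fixed power of $kB/\eta$.
\end{proof}

\begin{remark}
Step~1 is solvable for this program when $\rho_0$ is nondegenerate. The
constant $-1$ lies in $\Asos$, and an earlier iterate with the largest $v_i$
satisfies all cuts. Since $p\le0$ on $X\times S$ and $\mu$ has full support,
the superlevel sets of the objective are bounded as sets of functions on
$X\times S$. For $\Apos$ they are clearly closed. For $\Asos$, write
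$F-p=\sigma_0+\sigma_1\gamma$ on $\T^4$ with SOS polynomials
$\sigma_0,\sigma_1$. Integration over the nonempty open subset
$\{\gamma>0\}$ of $\T^4$ bounds $\sigma_0$ and $\sigma_1$ on $\T^4$, so one can
pass to limits.
\end{remark}

\subsection{Measures with a large Nikolskii constant}

Let $\sigma$ and $\kappa$ be as in (F3). For $\zeta\in\T$, put
$h_\zeta\coloneqq\kappa(\cdot,\zeta)/\kappa(\zeta,\zeta)$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:cs}
|h(\zeta)|^2\le\kappa(\zeta,\zeta)\int|h|^2\dd\sigma\qquad(h\in\cpx[z]_k),
\end{equation}
with equality exactly for the multiples of $h_\zeta$. The next lemma shows that
two nearby polynomials $h_\zeta$ control the kernel on the whole circle.

\begin{lemma}\label{lem:kernel}
Let $G\ge1$, and let $I$ be an arc of length at most $1/(2kG)$. If
$\zeta,\omega\in I$ and $\|h_\zeta\|,\|h_\omega\|\le G$, then
\[
\kappa(z,z)\,|\zeta-\omega|\,\sigma(I)\le64(k+1)G^2
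\qquad\mbox{for all }z\in\T.
\]
\end{lemma}
\begin{proof}
Let $W_\zeta(z)$ denote either side of the identity in (F3). Differentiating at
$z=\zeta$ shows that $P'P^*-P(P^*)'=z^k\kappa(z,z)$ on $\T$. Expanding the
Wronskian therefore gives, for $z\in\T$,
\[
W_\zeta'(z)W_\omega(z)-W_\zeta(z)W_\omega'(z)
=z^k\kappa(z,z)\,W_\omega(\zeta).
\]
The polynomial $W_\zeta$ has degree at most $k+1$, and
$\|W_\zeta\|\le2G\kappa(\zeta,\zeta)$. The corresponding bounds hold for
$W_\omega$. By (F2),
\[
\kappa(z,z)\,|\zeta-\omega|\,|\kappa(\zeta,\omega)|
\le8(k+1)G^2\,\kappa(\zeta,\zeta)\,\kappa(\omega,\omega).
\]
Since $h_\zeta(\zeta)=h_\omega(\omega)=1$, (F2) also gives
$|h_\zeta|,|h_\omega|\ge1/2$ on $I$. Hence
$|\kappa(\zeta,\omega)|\ge\kappa(\zeta,\zeta)/2$ and
$1/\kappa(\omega,\omega)=\int|h_\omega|^2\dd\sigma\ge\sigma(I)/4$. Substituting
these two bounds proves the claim.
\end{proof}

For a single scenario $\xi$, consider the problem
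\begin{equation}\label{eq:Phi}
\Phi(\sigma,\xi)\coloneqq
\min\Big\{\int r\dd\sigma:\ r\in V,\ r\ge\psi(\cdot,\xi)\mbox{ on }\T\Big\}.
\end{equation}
The function $\Phi(\sigma,\cdot)$ is continuous by \eqref{eq:holder}. The
minimizers exist, and their graph over $S$ is compact, so they admit a
measurable selection.

\begin{lemma}\label{lem:dip}
Let $G\ge1$ and $0<s\le(4kG)^{-1/2}$. If $\|h_\zeta\|>G$, then every minimizer
$r^*$ of \eqref{eq:Phi} satisfies $\|r^*\|>sG^2$.
\end{lemma}
\begin{proof}
Relax the constraint in \eqref{eq:Phi} to the conditions $r\ge0$ and
$r(\zeta)\ge s$. By (F1) and \eqref{eq:cs}, the relaxed problem has the unique
minimizer $s|h_\zeta|^2$, whose norm exceeds $sG^2$.

Let $r=|h|^2$ be feasible for the relaxed problem, with $\|r\|\le4sG^2$. By
(F2), $|h(x)|\ge\sqrt s\,(1-2kG|x-\zeta|)$. Since $4kG\le s^{-2}$,
\[
r(x)\ge s\max\{0,\ 1-4kG|x-\zeta|\}\ge\psi(x,\xi).
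\]
So the two problems have the same feasible points of norm at most $4sG^2$. If
$\|r^*\|\le sG^2$, then $r^*$ is a local minimizer of the relaxed problem. By
convexity it equals $s|h_\zeta|^2$, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:converse}
There is an absolute constant $C_2$ with the following property for the program
\eqref{eq:fixed}. Let $M\ge k\ge2$ and $k_2\ge M^{C_2}$. Let $\rho$ be a
probability measure on $\T$ with $N(\rho)\ge M^{C_2}$. Then every maximizer $p$
of $\int p\dd(\rho\times\mu)$ over $\A$ satisfies
\[
\min_{\T}f_p\ \le\ \int f_p\dd m\ \le\ -M .
\]
\end{theorem}
\begin{proof}
Let $C_0$ be a large absolute integer, and set
\[
G=C_0\lceil M\rceil^{15},\qquad n=13kG,\qquad
\tau=\frac1{200(k+1)G^2n^2}.
\]
Note that $1/\tau$ is at most a fixed power of $M$. We compare the measures
$\sigma=\rho+\tau m$ and $\sigma'=\rho+\frac\tau2m$. The kernel $\kappa$ refers
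to $\sigma$.

{\it Step 1: an arc on which $\|h_\zeta\|$ is large.} For large $C_2$ we have
$N(\rho)>1/\tau$. By (F1), some $h\in\cpx[z]_k$ has $\|h\|=1$ and
$\int|h|^2\dd\sigma\le2\tau$. So \eqref{eq:cs} gives
\begin{equation}\label{eq:big}
\max_{z\in\T}\kappa(z,z)\ge100(k+1)G^2n^2 .
\end{equation}
Cut $\T$ into $n$ equal arcs, each of length $2\pi/n\le1/(2kG)$. One of them,
say $I$, has $\sigma(I)\ge1/n$. Points in opposite outer thirds of $I$ are at
distance at least $1/n$. Suppose that both outer thirds contain a point $\zeta$
with $\|h_\zeta\|\le G$. Then Lemma~\ref{lem:kernel} gives
$\kappa(z,z)\le64(k+1)G^2n^2$ on $\T$, contrary to \eqref{eq:big}. Hence
$\|h_\zeta\|>G$ on an arc $I'$ with $m(I')=1/(3n)$.

{\it Step 2: the values for $\sigma$ and $\sigma'$ are separated.} Put
$s_0=(4kG)^{-1/2}$. Let $\Omega$ be the set of scenarios with $\zeta\in I'$ and
$s_0/2\le s\le s_0$. The density of $s$ gives
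$\mu(\Omega)\ge\sqrt{s_0}/(6\pi n)$. For any scenario $\xi$, a minimizer $r^*$
for $\Phi(\sigma,\xi)$ is feasible for $\Phi(\sigma',\xi)$, and so
\[
\Phi(\sigma,\xi)-\Phi(\sigma',\xi)\ \ge\ \frac\tau2\int r^*\dd m\ \ge\ 0 .
\]
For $\xi\in\Omega$, Lemma~\ref{lem:dip} and (F1) give
$\int r^*\dd m\ge s_0G^2/(2k+2)$. With an absolute constant $c>0$,
\[
\frac{\sqrt{s_0}}{6\pi n}\cdot\frac{s_0G^2}{2k+2}
\ \ge\ c\,G^{1/4}k^{-11/4}\ \ge\ c\,C_0^{1/4}M .
\]
Fix $C_0$ so that $cC_0^{1/4}\ge4$. Then
\begin{equation}\label{eq:sep}
\E[\Phi(\sigma,\xi)]\ge\E[\Phi(\sigma',\xi)]+2\tau M .
\end{equation}

{\it Step 3: comparison with $p$.} Let $r_\xi$ be a measurable selection of
minimizers for $\Phi(\sigma',\xi)$. The constant $1$ is feasible, so
$\frac\tau2\int r_\xi\dd m\le2$. By (F1), $\|r_\xi\|\le B\coloneqq4(k+1)/\tau$.
For large $C_2$, Lemma~\ref{lem:lift} applies with $\eta=\tau/4$ and yields
$q\in\Asos\subseteq\A$. By the optimality of $p$,
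\[
-\int f_p\dd\rho\ \le\ -\int f_q\dd\rho\ \le\ \E[\Phi(\sigma',\xi)]+\tau .
\]
For every $\xi$, the function $-p(\cdot,\xi)$ is feasible in \eqref{eq:Phi}.
Hence
\[
-\int f_p\dd\rho-\tau\int f_p\dd m\ \ge\ \E[\Phi(\sigma,\xi)].
\]
Subtracting and using \eqref{eq:sep}, we get $-\int f_p\dd m\ge2M-1\ge M$.
\end{proof}

\subsection{The critical step size}

We now apply Theorems~\ref{thm:upper} and~\ref{thm:converse} to the measures
generated by the algorithm. Parts (b)--(d) below need no information on where
the points $x^{(t)}$ fall.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that the following holds for every run of
Algorithm~\ref{alg} on the program \eqref{eq:fixed}. Here $\A$ is $\Apos$ or
$\Asos$, $k=k_1\ge2$, and $k_2\ge k^C$.
\begin{itemize}
\item[(a)] If $\alpha^k\ge k^{-1/4}$, $\epsilon\ge Ck^{-1/4}$ and $\rho_0$ has
infinite support, then the algorithm terminates.
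\item[(b)] Let $\rho_0$ be arbitrary. If $\alpha^{\min\{t,k\}}\le k^{-C}$, then
$v_t\le\max\{-k,v_0,\ldots,v_{t-1}\}$.
\item[(c)] Let $\rho_0$ be uniform on $\{z\in\T:\operatorname{Re}z\le0\}$. If
$M\ge k$ and $M^C\le\min\{\alpha^{-k},2^k,k_2\}$, then $v_t\le-M$ for all $t$.
Hence the algorithm does not terminate for any $\epsilon<M-1$.
\item[(d)] Let $\rho_0$ have density proportional to $|1-z|^C$, so that its
support is all of $X$. For each $\alpha\in(0,1)$ there is $k_0(\alpha)$ such
that $v_t\le-k$ for all $t$ whenever $k\ge k_0(\alpha)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For $s>0$, the function $\vartheta\mapsto\psi(e^{i\vartheta},(1,\beta))$
has total variation $2s$, and its derivative has total variation $4/s$. Let
$r_\beta$ be a measurable selection of minimizers for $\Phi(m,(1,\beta))$. Then
$\int r_\beta\dd m\le1$, so $\|r_\beta\|\le k+1$. By (F4),
\[
\int\big(r_\beta-\psi(\cdot,(1,\beta))\big)\dd m
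=O\big(\min\{s/k,\ 1/(sk^2)\}\big).
\]
Splitting at $s=k^{-1/2}$ shows that the right side has expectation
$O(k^{-7/4})$. Apply Lemma~\ref{lem:lift} to $r_\xi(x)=r_\beta(x\bar\zeta)$,
with $B=k+1$ and $\eta=k^{-2}$. Since $\zeta$ is uniform, the resulting $q$
satisfies $f-f_q=O(k^{-7/4})$ on $\T$. Thus $\Delta=O(k^{-7/4})$. Also
$\Lambda(\alpha,2k+1)\le(2k+1)\alpha^{-2k}\le3k^{3/2}$. A measure with infinite
support is nondegenerate, so Theorem~\ref{thm:upper} applies when $C$ is large.

For the other parts, we take $C\ge20C_2$ and make three observations.

First, let $M\ge k$ and $k_2\ge M^{C_2}$. We claim that
\begin{equation}\label{eq:record}
N(\rho_t)\ge M^{C_2}\quad\Longrightarrow\quad
v_t\le\max\{-M,v_0,\ldots,v_{t-1}\}.
\end{equation}
Indeed, suppose $v_t>v_i$ for all $i<t$. Then
$f_{p_t}(x^{(i)})\ge v_t>v_i$, so no cut is active at $p_t$. By convexity,
$p_t$ is a maximizer over all of $\A$. Theorem~\ref{thm:converse} then gives
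$v_t\le-M$.

Second, let $j=\min\{t,k\}$. The last $j$ updates contribute mass $1-\alpha^j$
to $\rho_t$, and some nonzero $h\in\cpx[z]_k$ vanishes at their $j$ points.
Hence
\begin{equation}\label{eq:late}
N(\rho_t)\ge\alpha^{-\min\{t,k\}}.
\end{equation}

Third, for $t\le k$ let $h(z)=(1+z)^{k-t}\prod_{i<t}(z-x^{(i)})$. Its divided
difference at $x^{(0)},\ldots,x^{(t-1)},1$ equals $2^{k-t}$. By the
Hermite--Genocchi formula and (F2), this is at most
$\|h^{(t)}\|/t!\le\binom kt\|h\|$. Since
$\int|h|^2\dd\rho_t\le\int|h|^2\dd\rho_0$, we obtain
\begin{equation}\label{eq:early}
\frac1{N(\rho_t)}\le
\int\min\Big\{1,\ \binom kt^{2}4^t\,\Big|\frac{1+z}2\Big|^{2(k-t)}\Big\}
\dd\rho_0 .
\end{equation}

(b) Combine \eqref{eq:record} and \eqref{eq:late}, with $M=k$.

(c) For $t\ge k/20$, \eqref{eq:late} gives
$N(\rho_t)\ge\alpha^{-k/20}\ge M^{C_2}$. On the support of $\rho_0$ we have
$|(1+z)/2|^2\le1/2$. So for $t<k/20$, \eqref{eq:early} gives
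\[
1/N(\rho_t)\le\binom kt^{2}2^{3t-k}\le(20e)^{k/10}\,2^{-17k/20}
\le2^{-k/4}\le M^{-C_2}.
\]
Thus \eqref{eq:record} applies in every loop, and $v_t\le-M$ by induction. All
upper bounds are at least $-1$, so the gap is always at least $M-1$.

(d) Fix $\alpha$. For $t\ge k^{1/3}$, \eqref{eq:late} gives
$N(\rho_t)\ge\alpha^{-k^{1/3}}$. For $t<k^{1/3}$ we use \eqref{eq:early}. The
arc $|1-z|\le k^{-1/4}$ has $\rho_0$-measure $O(k^{-C/4})$. Outside this arc,
$|(1+z)/2|^2=1-|1-z|^2/4$ shows that the integrand is at most
\[
(2k)^{2k^{1/3}}\exp\big(-(k-k^{1/3})/(4\sqrt k)\big).
\]
So for large $k$ we have $N(\rho_t)\ge k^{C_2}$ for all $t$. Now apply
\eqref{eq:record} inductively, with $M=k$.
\end{proof}

Take the half-circle measure, a fixed tolerance $\epsilon>0$, a large $k$ and
$k_2\ge k^C$. By (a) and (c), the algorithm terminates if
$\log(1/\alpha)\le(\log k)/(4k)$, and it runs forever if
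$\log(1/\alpha)\ge C(\log k)/k$. The critical value of $1-\alpha$ therefore has
order $(\log k)/k$. For fixed $\alpha$ and $k_2\ge2^k$, part (c) allows $M$ to
be exponential in $k$.

The nonuniform start in (c) and (d) is needed for this program. By (F1),
$N(m)\le k+1$, so for $\rho_0=m$ the first loop already has gap
$O(k^{-3/4})$. Part (b) shows that, for fixed $\alpha$ and large $k$, the best
lower bound from this start cannot improve after $O(\log k)$ loops.

\section{Conclusions}\label{sec:con}

With exact subproblem solutions and a nondegenerate start, the measure update
of \cite{ZCN} reaches every tolerance above $\Lambda(\alpha,D)\Delta$. For the
SOS version this factor is the best possible. In the worst case, the update
should therefore be slow. The choice $\alpha=1-1/D$ is within a constant factor
of what any choice of measures can guarantee for that version. Every fixed
$\alpha$ fails on the program \eqref{eq:fixed} for large $k_1$ and
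$k_2\ge k_1^C$, from an initial measure of full support.

Some questions remain open. We have not determined the exact factor for $\Apos$
when $k_1\ge2$. The constant $C$ in Theorem~\ref{thm:fixed} is large, and we do
not know whether a fixed program can fail with $k_2$ comparable to $k_1$. We
also do not know whether nontermination at all large degrees can occur with
Lipschitz recourse and a uniform initial measure.

\begin{thebibliography}{99}

\bibitem{BR} F.~Bach and A.~Rudi, {\it Exponential convergence of
sum-of-squares hierarchies for trigonometric polynomials}, SIAM J. Optim., 33
(2023), pp.~2137--2159.

\bibitem{BM} L.~Baldi and B.~Mourrain, {\it On the effective Putinar's
Positivstellensatz and moment approximation}, Math. Program., 200 (2023),
pp.~71--103.

\bibitem{Gan} T.~Ganelius, {\it On one-sided approximation by trigonometrical
polynomials}, Math. Scand., 4 (1956), pp.~247--258.

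\bibitem{Gul} O.~G\"uler, {\it Barrier functions in interior point methods},
Math. Oper. Res., 21 (1996), pp.~860--885.

\bibitem{Kha} L.~G. Khachiyan, {\it Rounding of polytopes in the real number
model of computation}, Math. Oper. Res., 21 (1996), pp.~307--320.

\bibitem{Las10} J.~B. Lasserre, {\it A ``joint+marginal'' approach to
parametric polynomial optimization}, SIAM J. Optim., 20 (2010),
pp.~1995--2022.

\bibitem{SW} L.~Slot and M.~Wiedmer, {\it Nonconvergence of a sum-of-squares
hierarchy for global polynomial optimization based on push-forward measures},
arXiv:2404.09710, 2024.

\bibitem{Sze} G.~Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., American
Mathematical Society, Providence, RI, 1975.

\bibitem{Wynn} H.~P. Wynn, {\it The sequential generation of $D$-optimum
experimental designs}, Ann. Math. Statist., 41 (1970), pp.~1655--1664.

\bibitem{ZJ} P.~Zhang and R.~Jiang, {\it Generalized dual decomposition},
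arXiv:2605.14273, 2026.

\bibitem{ZF} R.~Zhao and R.~M. Freund, {\it Analysis of the Frank--Wolfe method
for convex composite optimization involving a logarithmically-homogeneous
barrier}, Math. Program., 199 (2023), pp.~123--163.

\bibitem{ZCN} S.~Zhong, Y.~Cui, and J.~Nie, {\it Towards global solutions for
nonconvex two-stage stochastic programs: A polynomial lower approximation
approach}, SIAM J. Optim., 34 (2024), pp.~3477--3505; arXiv:2310.04243.

\bibitem{ZOK} R.~L. Zhu, M.~Oster, and Y.~Khoo, {\it S-SOS: Stochastic
sum-of-squares for parametric polynomial optimization}, arXiv:2406.08954, 2024.

\end{thebibliography}

\end{document}
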